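\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\D}{\Delta}
\newcommand{\tz}{\theta_{0}}
\newcommand{\tet}{\tilde{\theta}_{n}}
\newcommand{\aet}{\tilde{\alpha}_{n}}
\newcommand{\bet}{\tilde{\beta}_{n}}
\newcommand{\ret}{\tilde{\rho}_{n}}
\newcommand{\Ga}{\tilde{\Gamma}_{1,0}}
\newcommand{\Gb}{\tilde{\Gamma}_{2,0}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\intj}{\int_{t_{j-1}}^{t_{j}}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
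\newcommand{\cip}{\xrightarrow{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}

\title[Asymptotic normality under unknown time scale]
{A short proof of asymptotic normality for diffusions with unknown time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Eguchi and Masuda on the joint asymptotic normality of the estimators of the parameters and the sampling stepsize of an ergodic diffusion.
The estimators approximately solve the normal equations of a single nonlinear regression whose noise is asymptotically white, and one linearization of that regression yields the joint limit.
No Hessian of the quasi-likelihood is computed, and the same argument covers the stepwise estimator.
We also show that one clause of the original statement, the positive definiteness of the drift information, does not follow from its hypotheses; the limit theorem is proved whenever its covariance matrix is defined.
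\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an ergodic diffusion in $\R^{d}$ solving
\begin{equation}
dX_{t}=\sqrt{\tau}\,a(X_{t},\al)\,dw_{t}+\tau\, b(X_{t},\theta)\,dt,\qquad \theta=(\al,\beta),
\label{sde}
\end{equation}
with a standard Wiener process $w$ in $\R^{d}$.
The process is recorded at the times $t_{j}=jh_{0}$, $0\le j\le n$, and the statistician knows neither the constant $\tau>0$ nor the stepsize $h_{0}=h_{0,n}$.
Their product is assumed to satisfy
\begin{equation}
h:=\tau h_{0},\qquad nh\to\infty,\qquad nh^{2}\to0.
\label{design}
\end{equation}

For known $h$, Gaussian quasi-likelihood estimation of $\theta$ is classical: see \cite{Kes97} and \cite{UchYos12}, and see \cite{JacSor18} and \cite{Sor24} for the approach through estimating functions.
For unknown $h$, Eguchi and Masuda \cite{EguMas19} substituted an explicit statistic $h(\al)$ for the stepsize in the quasi-likelihood.
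Their main result, \cite[Theorem 2.7]{EguMas19}, is the joint asymptotic normality of the resulting estimators of $h$, $\al$ and $\beta$.
Their method was later adapted to mixed-effects models in \cite{DelMas25}; we know of no other proof of the theorem itself.

After establishing consistency, the proof in \cite{EguMas19} has four stages.
It expands the profiled score, which involves a ratio of two sums.
It computes the covariance of the resulting martingales by a Wishart moment formula.
It finds the limits of the three blocks of the Hessian, using third derivatives.
Finally, it expands the estimator of $h$ separately and applies a second central limit theorem.

The aim of this paper is to replace these four stages by one.
We keep the unknown scale as a parameter, and regress the pair (squared increment, increment) on its approximate conditional mean.
\begin{itemize}
\item The definition of $h(\al)$ and the first-order conditions for $\al$ and $\beta$ are, up to a negligible error, the weighted normal equations of this regression; see \eqref{normal}.
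\item We linearize only the regression function and leave the weights at the estimator. Thus the score is never differentiated, and no preliminary rate of convergence is needed.
\item The noise is asymptotically white, and the weights converge to the gradient of the regression function. One Gram matrix $J$ is therefore both the coefficient matrix of the linearized equations and the covariance of their right-hand side, so the asymptotic covariance is $J^{-1}$.
\end{itemize}

The ingredients are known, and our contribution is their arrangement.
Reading Gaussian variance equations as a regression of squared residuals is standard in variance function estimation \cite{DavCar87} and for quadratic estimating functions \cite{Cro87}; \cite{Sor24} treats the Euler quasi-score of a scalar diffusion with known stepsize in this form.
The linearization is in the spirit of nonlinear least squares \cite{Jen69}, and the use of equicontinuity to evaluate a noise term at the estimator goes back to \cite{Hub67}.
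Bounding parametrized martingales by Burkholder's and Sobolev's inequalities is taken from \cite{Yos11} and \cite{EguMas19}.
Our consistency argument is a condensed form of that in \cite{EguMas19}.
Moreover, \cite[Remark 2.10]{EguMas19} already observes that the asymptotic covariance is an inverse information matrix for $(\theta,h)$, although the proof there does not use this.

Section \ref{sec:results} states the results and compares them with the original ones.
Section \ref{sec:proofs} contains the proofs.
The moment convergence and model selection results of \cite{EguMas19} are not considered here.

\medskip

We use the following notation.
For matrices and column vectors, $M^{\otimes2}=MM^{\top}$, $M[M']=\tr(M^{\top}M')$ and $\|M\|^{2}=M[M]$.
The $L^{q}(\mathbb{P})$-norm is $\|\cdot\|_{q}$.
We put $\D_{j}X=X_{t_{j}}-X_{t_{j-1}}$ and, for a function $f(x,\theta)$,
\[
f_{j-1}(\theta)=f(X_{t_{j-1}},\theta),\qquad
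\pi_{n}f(\theta)=\frac1n\sumj f_{j-1}(\theta),\qquad
\pi f(\theta)=\int f(x,\theta)\,\pi(dx),
\]
where $\pi$ is the measure in Assumption \ref{A2}.
The derivative in the $k$th coordinate of $\theta$ is $\p_{k}$.
Constants $C$, and those implied by $\lesssim$, may vary from line to line but do not depend on $n$, $j$, $x$ or $\theta$.

\section{Quasi-likelihood estimators under unknown time scale}\label{sec:results}

\subsection{Setup}

The parameter space $\Theta=\Theta_{\al}\times\Theta_{\beta}\subset\R^{p_{\al}}\times\R^{p_{\beta}}=\R^{p}$ is open, bounded and convex, and contains the true value $\tz=(\al_{0},\beta_{0})$.
The $d\times d$ matrix $a$ is symmetric, $S:=a^{\otimes2}$, and $X_{0}$ is independent of $w$.

\begin{ass}[Regularity]\label{A1}
The functions $a$ and $b$ are of class $\mathcal{C}^{2}$ on $\R^{d}\times\Theta$ and are Lipschitz in $x$ uniformly in $\theta$.
There is $C_{0}\ge0$ such that, with $R(x):=(1+\|x\|)^{C_{0}}$, the norms of $a$, $b$ and their partial derivatives in $(x,\theta)$ of order at most two are $\lesssim R(x)$, and the least eigenvalue of $S(x,\al)$ is $\gtrsim R(x)^{-1}$.
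\end{ass}

In particular, $a$, $b$ and their first derivatives extend continuously to $\R^{d}\times\overline{\Theta}$.

\begin{ass}[Ergodicity]\label{A2}
For some probability measure $\pi$ and all $g\in L^{1}(\pi)$, we have $T^{-1}\int_{0}^{T}g(X_{t})dt\cip\pi g$ as $T\to\infty$.
If $C_{0}>0$, then also $\sup_{t\ge0}\E\|X_{t}\|^{q}<\infty$ for all $q>0$.
\end{ass}

\begin{ass}[Identifiability]\label{A3}
\textup{(i)} If $x\mapsto\tr\{S^{-1}(x,\al)S(x,\al_{0})\}$ is constant on the support of $\pi$ for some $\al\in\overline{\Theta}_{\al}$, then $\al=\al_{0}$.
\textup{(ii)} No $\beta\in\overline{\Theta}_{\beta}$ other than $\beta_{0}$ satisfies $b(\cdot,\al_{0},\beta)=b(\cdot,\tz)$ $\pi$-a.e.
\end{ass}

\subsection{Joint estimation}

Following \cite{EguMas19}, define
\begin{align*}
h(\al)&=\frac{1}{nd}\sumj S_{j-1}^{-1}(\al)\big[(\D_{j}X)^{\otimes2}\big],\\
\tilde{\HH}_{1,n}(\al)&=-\frac12\sumj\log\det S_{j-1}(\al)-\frac{nd}{2}\log h(\al),\\
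\tilde{\HH}_{2,n}(\theta)&=\sumj b_{j-1}(\theta)^{\top}S_{j-1}^{-1}(\al)\Big\{\D_{j}X-\frac{h(\al)}{2}b_{j-1}(\theta)\Big\}.
\end{align*}
Up to an additive constant, $\tilde{\HH}_{1,n}+\tilde{\HH}_{2,n}$ is the Euler log-likelihood with $h(\al)$ as the stepsize.
Let $\tet=(\aet,\bet)$ be a measurable maximizer of this sum over $\overline{\Theta}$, and let $\tilde h=h(\aet)$.
If all increments vanish, $\tet$ is chosen arbitrarily.

With all integrands evaluated at $\tz$, put
\begin{gather*}
K=\frac1d\Big(\pi\tr(S^{-1}\p_{k}S)\Big)_{k=1}^{p_{\al}},\qquad
\Ga=\frac12\Big(\pi\tr(S^{-1}\p_{k}S\,S^{-1}\p_{l}S)\Big)_{k,l=1}^{p_{\al}}-\frac d2K^{\otimes2},\\
\Gb=\pi\big((\p_{\beta}b)^{\top}S^{-1}\p_{\beta}b\big).
\end{gather*}
Define $\tilde K_{n}$, $\tilde\Gamma_{1,n}$ and $\tilde\Gamma_{2,n}$ by the same formulas with $(\pi_{n},\tet)$ in place of $(\pi,\tz)$.

\begin{thm}\label{main}
Suppose that \eqref{design} and Assumptions \ref{A1}--\ref{A3} hold.
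\begin{enumerate}
\item We have $(\tilde h/h,\,\tet,\,\tilde K_{n},\,\tilde\Gamma_{1,n},\,\tilde\Gamma_{2,n})\cip(1,\,\tz,\,K,\,\Ga,\,\Gb)$.
\item The matrix $\Ga$ is positive definite if
\begin{equation}
x\mapsto\sum_{k=1}^{p_{\al}}u_{k}\tr(S^{-1}\p_{k}S)(x,\al_{0})
\ \text{ is non-constant on the support of $\pi$ for every $u\ne0$.}
\label{nd1}
\end{equation}
The matrix $\Gb$ is positive definite if and only if
\begin{equation}
\p_{\beta}b(\cdot,\tz)\,v\ne0\ \text{ in $L^{2}(\pi)$ for every $v\neq0$.}
\label{nd2}
\end{equation}
\item Whenever $\Ga$ and $\Gb$ are invertible,
\begin{equation}
\bigg(\sqrt n\Big(\frac{\tilde h}{\tau h_{0}}-1\Big),\ \sqrt n(\aet-\al_{0}),\ \sqrt{n\tilde h}\,(\bet-\beta_{0})\bigg)\cil N_{1+p}\big(0,\Sigma(\tz)\big),
\label{clt}
\end{equation}
where
\[
\Sigma(\tz)=\begin{pmatrix}
2/d+K^{\top}\Ga^{-1}K&-K^{\top}\Ga^{-1}&0\\
-\Ga^{-1}K&\Ga^{-1}&0\\
0&0&\Gb^{-1}
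\end{pmatrix}.
\]
\end{enumerate}
\end{thm}

Two remarks relate this statement to \cite[Theorem 2.7]{EguMas19}.

\begin{rem}
Our assumptions follow from Assumptions 2.1--2.3 of \cite{EguMas19}, which require two derivatives in $x$ and three in $\theta$.
Here the bound printed there for $\p_{x}^{j}\p_{\al}^{i}\p_{\beta}^{i}b$ is understood, as it is used there, to cover all $\theta$-derivatives up to order three.
Condition \eqref{nd1} is the second half of their Assumption 2.3(i), in the directional form in which their proof applies it.
Thus Theorem \ref{main} contains every assertion of their theorem except that $\Gb$ is automatically positive definite.
\qed
\end{rem}

\begin{rem}
That remaining assertion is false.
Take $d=1$, $\tau=1$, $X_{0}=0$, $\Theta=(-1,1)^{2}$, $\tz=0$ and
\[
a(x,\al)=\exp(\tfrac12\al\sin x),\qquad b(x,\theta)=-x+\beta^{3}.
\]
Then $X$ is an Ornstein--Uhlenbeck process with $\pi=N(0,1/2)$, and Assumptions 2.1--2.3 of \cite{EguMas19} hold, but $\Gb=0$.
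Theorem \ref{main}, applied with $\beta^{3}$ as the drift parameter, gives $(n\tilde h)^{1/2}\bet^{3}\cil N(0,1)$, so the left-hand side of \eqref{clt} is not even tight.
Hence the invertibility required in (3) cannot be dropped.
It is exactly the condition for $\Sigma(\tz)$ to be defined.
\qed
\end{rem}

\subsection{Stepwise estimation}

Let $\aet'$ maximize $\tilde{\HH}_{1,n}$ over $\overline{\Theta}_{\al}$, let $\bet'$ maximize $\tilde{\HH}_{2,n}(\aet',\cdot)$ over $\overline{\Theta}_{\beta}$, and put $\tilde h'=h(\aet')$.
The next result corresponds to \cite[Theorem 2.12]{EguMas19}.

\begin{thm}\label{step}
Theorem \ref{main} remains true with $(\tilde h',\aet',\bet')$ in place of $(\tilde h,\aet,\bet)$.
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The process $(X_{t/\tau})_{t\ge0}$ solves \eqref{sde} with $\tau=1$, satisfies the same assumptions, and yields the same data when observed at the times $jh$.
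We may therefore take $\tau=1$ and $t_{j}=jh$, and also $h\le1$.
Let $\E_{j-1}$ denote conditional expectation given $X_{0}$ and $(w_{s})_{s\le t_{j-1}}$.

Besides It\^o calculus, we use three textbook facts.
\begin{itemize}
\item[(B)] For $q\ge2$ and adapted real variables $Z_{j}\in L^{q}$,
\[
\bigg\|\frac1{\sqrt n}\sumj Z_{j}\bigg\|_{q}\le C_{q}\max_{j\le n}\|Z_{j}\|_{q}+\sqrt n\max_{j\le n}\|\E_{j-1}Z_{j}\|_{q}.
\]
This is Burkholder's inequality \cite[Theorem 2.10]{HalHey80} for $Z_{j}-\E_{j-1}Z_{j}$, combined with Minkowski's inequality.
\item[(M)] For $g\in\mathcal{C}^{1}(\Theta)$, Morrey's inequality \cite[Theorem 4.12]{AdaFou03} on the bounded convex domain $\Theta\subset\R^{p}$ gives
\[
\sup_{\theta}|g(\theta)|+\sup_{\theta\ne\theta'}\frac{|g(\theta)-g(\theta')|}{\|\theta-\theta'\|^{1/2}}
\le C_{\Theta}\bigg(\int_{\Theta}\big(|g|^{2p}+\|\p_{\theta}g\|^{2p}\big)d\theta\bigg)^{1/(2p)}.
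\]
\item[(C)] If a martingale difference array $(Z_{n,j})$ is bounded in $L^{4}$ and $n^{-1}\sumj\E_{j-1}Z_{n,j}^{2}\cip c$ for a constant $c$, then $n^{-1/2}\sumj Z_{n,j}\cil N(0,c)$; see \cite[Corollary 3.1]{HalHey80} and the remarks following it.
\end{itemize}

We standardize the model by $\sigma(x):=a(x,\al_{0})$, setting
\[
y_{j}=h^{-1/2}\sigma_{j-1}^{-1}\D_{j}X,\qquad
A=\sigma^{-1}S\sigma^{-1},\qquad
B=\sigma^{-1}b,\qquad
\bar B=B(\cdot,\tz).
\]
Thus $A(\cdot,\al_{0})=I$.
Call a function $f$ on $\R^{d}\times\Theta$ \emph{regular} if it is $\mathcal{C}^{1}$ and $\|f\|+\|\p_{x}f\|+\|\p_{\theta}f\|\lesssim R^{C}$.
Such a function satisfies
\begin{equation}
\|f(x,\theta)-f(x',\theta')\|\lesssim\{R(x)+R(x')\}^{C}\big(\|x-x'\|+\|\theta-\theta'\|\big),
\label{lip}
\end{equation}
and so extends to $\R^{d}\times\overline{\Theta}$.
Sums and products of regular functions are regular.
By Assumption \ref{A1}, the functions $\sigma^{-1}$, $S^{\pm1}$, $b$, $A^{\pm1}$, $B$, $\log\det A$ and their first $\theta$-derivatives are regular.

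Write $Z_{j}=O_{L}(h^{\kappa})$ if $\max_{j\le n}\|Z_{j}\|_{q}\le C_{q}h^{\kappa}$ for every $q\ge2$.
Such bounds multiply by H\"older's inequality, and are preserved by $\E_{j-1}$.
For every $q\ge2$,
\begin{equation}
\sup_{t}\|R(X_{t})\|_{q}<\infty,\qquad \|X_{t}-X_{s}\|_{q}\le C_{q}|t-s|^{1/2}\quad(|t-s|\le1).
\label{mom}
\end{equation}
The first bound is assumed if $C_{0}>0$ and is trivial if $C_{0}=0$.
The second follows from the first by the Burkholder--Davis--Gundy inequality.

\begin{lem}\label{lln}
If $f$ is regular, then $\pi f$ is continuous on $\overline{\Theta}$ and $\sup_{\theta}\|\pi_{n}f(\theta)-\pi f(\theta)\|\cip0$.
\end{lem}

\begin{proof}
Assumption \ref{A2} and bounded convergence give $\pi(R^{q}\wedge c)\le\sup_{t}\E R(X_{t})^{q}$ for every $c>0$, so $\pi R^{q}<\infty$.
For fixed $\theta$, \eqref{lip} and \eqref{mom} show that $\pi_{n}f(\theta)$ differs from $(nh)^{-1}\int_{0}^{nh}f(X_{t},\theta)dt$ by $O(\sqrt h)$ in $L^{1}$.
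Hence $\pi_{n}f(\theta)\cip\pi f(\theta)$.
By \eqref{lip}, $\pi f$ is Lipschitz, and $\pi_{n}f$ is Lipschitz with constant $C\pi_{n}R^{C}=O_{p}(1)$.
Uniformity follows by taking finite nets of $\overline{\Theta}$.
\end{proof}

We now introduce the regression.
Let $\V$ be the space of pairs $(M,v)$, where $M$ is a symmetric $d\times d$ matrix and $v\in\R^{d}$, with the inner product
\[
\langle(M,v),(M',v')\rangle=\tfrac12M[M']+v^{\top}v'.
\]
The response, the regression function and the noise are
\[
Y_{j}=(y_{j}^{\otimes2},\,y_{j}),\qquad
m(x,\rho,\theta)=\rho\,\big(A(x,\al),\,\sqrt h\,B(x,\theta)\big),\qquad
\ep_{j}=Y_{j}-m_{j-1}(1,\tz).
\]
The extra parameter $\rho$ is the ratio of a candidate stepsize to the true one.

\begin{lem}\label{noise}
Let $f$ be regular and $\V$-valued, and put $N_{n}f(\theta)=n^{-1/2}\sumj\langle f_{j-1}(\theta),\ep_{j}\rangle$.
Then $\sup_{\theta}|N_{n}f(\theta)|=O_{p}(1)$.
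Moreover, for any $\overline{\Theta}$-valued random sequence $\theta_{n}\cip\tz$,
\[
N_{n}f(\theta_{n})\cil N\big(0,\ \pi\langle f,f\rangle(\tz)\big).
\]
\end{lem}

\begin{proof}
Let $z_{j}=h^{-1/2}\D_{j}w$ and $\xi_{j}=(z_{j}^{\otimes2}-I,\,z_{j})$.
We first show that
\begin{equation}
\ep_{j}=\xi_{j}+O_{L}(\sqrt h),\qquad \E_{j-1}\ep_{j}=O_{L}(h).
\label{euler}
\end{equation}
By \eqref{mom} and the Lipschitz continuity of $b$ and $\sigma$,
\[
y_{j}=\mu_{j}+\sqrt h\,\bar B_{j-1}+O_{L}(h),\qquad
\mu_{j}:=h^{-1/2}\sigma_{j-1}^{-1}\intj\sigma(X_{s})dw_{s}=z_{j}+O_{L}(\sqrt h).
\]
Consequently
\[
\ep_{j}=\Big(\mu_{j}^{\otimes2}-I+\sqrt h\,\big(\mu_{j}\bar B_{j-1}^{\top}+\bar B_{j-1}\mu_{j}^{\top}\big),\ \mu_{j}\Big)+O_{L}(h),
\]
which gives the first half of \eqref{euler}.
The second half follows because $\E_{j-1}\mu_{j}=0$ and, by It\^o's isometry and It\^o's formula,
\[
\E_{j-1}\mu_{j}^{\otimes2}-I
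=\sigma_{j-1}^{-1}\bigg(\frac1h\intj\!\int_{t_{j-1}}^{s}\E_{j-1}\,\mathcal{G}S(X_{t},\al_{0})\,dt\,ds\bigg)\sigma_{j-1}^{-1}=O_{L}(h).
\]
Here $\mathcal{G}$ is the generator of $X$, and we used \eqref{mom} together with $\|\mathcal{G}S\|+\|\p_{x}S\|\|\sigma\|\lesssim R^{C}$.

By \eqref{euler} and (B), the $L^{2p}$-norms of $N_{n}f(\theta)$ and $\p_{k}N_{n}f(\theta)$ are $\lesssim1+\sqrt n\,h\lesssim1$, uniformly in $\theta$.
By Fubini's theorem and (M), both the supremum and the $\frac12$-H\"older seminorm of $N_{n}f$ are $O_{p}(1)$.
This proves the first assertion, and also the first equality in
\[
N_{n}f(\theta_{n})=N_{n}f(\tz)+o_{p}(1)=\frac1{\sqrt n}\sumj\langle f_{j-1}(\tz),\xi_{j}\rangle+o_{p}(1).
\]
For the second equality, apply (B) to $\langle f_{j-1}(\tz),\ep_{j}-\xi_{j}\rangle$; by \eqref{euler} and $\E_{j-1}\xi_{j}=0$, the bound is $\lesssim\sqrt h+\sqrt n\,h\to0$.

Finally, $\xi_{j}$ is independent of the past and is white in $\V$, meaning that $\E\langle g,\xi_{j}\rangle^{2}=\langle g,g\rangle$ for every $g=(M,v)\in\V$.
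Indeed, after a rotation $M$ is diagonal, and then $\langle g,\xi_{j}\rangle$ is the sum of the uncorrelated variables $\frac12M_{ii}(z_{j,i}^{2}-1)$ and $v_{i}z_{j,i}$, whose variances are $\frac12M_{ii}^{2}$ and $v_{i}^{2}$.
The average conditional variance in the last sum is thus $\pi_{n}\langle f,f\rangle(\tz)$.
Lemma \ref{lln} and (C) finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

In the standardized notation, $\tilde{\HH}_{1,n}$ equals $nL_{n}$ up to a term free of $\theta$, and $\tilde{\HH}_{2,n}=nhQ_{n}$, where
\begin{gather*}
r_{n}(\al):=\frac{h(\al)}{h}=\frac1{nd}\sumj A_{j-1}^{-1}[y_{j}^{\otimes2}],\qquad
L_{n}(\al):=-\frac12\pi_{n}\log\det A-\frac d2\log r_{n},\\
Q_{n}(\theta):=\frac1{n\sqrt h}\sumj y_{j}^{\top}(A^{-1}B)_{j-1}-\frac{r_{n}}2\,\pi_{n}(B^{\top}A^{-1}B).
\end{gather*}
So $\tet$ maximizes $L_{n}+hQ_{n}$.
Put $\ret=r_{n}(\aet)=\tilde h/h$.

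\subsubsection{Consistency}

Let $(F,G)$ be regular and $\V$-valued.
Since $nh\to\infty$, Lemmas \ref{lln} and \ref{noise} give, uniformly in $\theta$,
\begin{equation}
\begin{aligned}
\frac1n\sumj F_{j-1}[y_{j}^{\otimes2}]&=\pi_{n}\tr F+\frac{2}{\sqrt n}N_{n}(F,0)\cip\pi\tr F,\\
\frac1{n\sqrt h}\sumj y_{j}^{\top}G_{j-1}&=\pi_{n}(\bar B^{\top}G)+\frac1{\sqrt{nh}}N_{n}(0,G)\cip\pi(\bar B^{\top}G).
\end{aligned}
\label{avg}
\end{equation}
Hence $r_{n}$, $L_{n}$ and $Q_{n}$ converge uniformly in probability to the continuous functions
\[
r=\frac1d\pi\tr A^{-1}>0,\qquad
L=-\frac12\pi\log\det A-\frac d2\log r,\qquad
Q=\pi(\bar B^{\top}A^{-1}B)-\frac r2\pi(B^{\top}A^{-1}B).
\]
In particular, the event that all increments vanish has probability tending to zero, and we ignore it.
Each $\p_{k}Q_{n}$ is a polynomial in averages covered by \eqref{avg} or Lemma \ref{lln}, so
\begin{equation}
\sup_{\theta}\big(|Q_{n}|+\|\p_{\al}Q_{n}\|\big)=O_{p}(1).
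\label{Qbd}
\end{equation}
Comparing $\tet$ with $(\al_{0},\bet)$ and with $(\aet,\beta_{0})$, we obtain
\begin{equation}
L_{n}(\aet)\ge L_{n}(\al_{0})-O_{p}(h),\qquad Q_{n}(\aet,\bet)\ge Q_{n}(\aet,\beta_{0}).
\label{max}
\end{equation}

Fix $\al$, draw $x$ from $\pi$, and let $\Lambda$ be one of the $d$ eigenvalues of $A^{-1}(x,\al)$, chosen uniformly.
By Jensen's inequality,
\[
L(\al)=\frac d2\big(\E\log\Lambda-\log\E\Lambda\big)\le0=L(\al_{0}).
\]
Equality forces $\Lambda$ to be a.s.\ constant.
The continuous function $\tr A^{-1}(\cdot,\al)=\tr\{S^{-1}(\cdot,\al)S(\cdot,\al_{0})\}$ is then constant on the support of $\pi$, so $\al=\al_{0}$ by Assumption \ref{A3}(i).
Thus $\al_{0}$ is the only maximizer of $L$ on the compact set $\overline{\Theta}_{\al}$.
Since \eqref{max} gives $L(\aet)\ge L(\al_{0})-o_{p}(1)$, we conclude that $\aet\cip\al_{0}$, and hence $\ret\cip r(\al_{0})=1$.

The second inequality in \eqref{max} now gives $Q(\al_{0},\bet)\ge Q(\tz)-o_{p}(1)$.
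By Assumption \ref{A3}(ii),
\[
Q(\al_{0},\beta)-Q(\tz)=-\tfrac12\pi\|B(\cdot,\al_{0},\beta)-\bar B\|^{2}<0\qquad(\beta\ne\beta_{0}),
\]
so $\bet\cip\beta_{0}$ as well.
The integrands defining $K$, $\Ga$ and $\Gb$ are regular, and Lemma \ref{lln} completes the proof of (1).

\subsubsection{Asymptotic normality}

Define regular $\V$-valued weights $W^{(0)},\dots,W^{(p)}$ by
\[
W^{(0)}=(A^{-1},0),\qquad
W^{(k)}=\begin{cases}\big(A^{-1}(\p_{k}A)A^{-1},\,0\big),&1\le k\le p_{\al},\\[2pt]
\big(0,\,A^{-1}\p_{k}B\big),&p_{\al}<k\le p.\end{cases}
\]
Their values $e_{k}:=W^{(k)}(\cdot,\tz)$ are $(I,0)$, $(\p_{k}A(\cdot,\al_{0}),0)$ and $(0,\p_{k}B(\cdot,\tz))$, respectively.
Let $J=(\pi\langle e_{k},e_{l}\rangle)_{k,l=0}^{p}$ be their Gram matrix.

\medskip\noindent
\textit{The normal equations.}
For every $\theta\in\Theta$ we have the exact identities
\begin{equation}
\frac1n\sumj\Big\langle W^{(k)}_{j-1}(\theta),\ Y_{j}-m_{j-1}\big(r_{n}(\al),\theta\big)\Big\rangle
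=\begin{cases}
0,&k=0,\\
r_{n}(\al)\,\p_{k}L_{n}(\al),&1\le k\le p_{\al},\\
\sqrt h\,\p_{k}Q_{n}(\theta),&p_{\al}<k\le p.
\end{cases}
\label{normal}
\end{equation}
The first is the definition of $r_{n}$.
The other two restate the derivatives
\begin{align*}
2r_{n}\p_{k}L_{n}&=\frac1n\sumj\big(A^{-1}(\p_{k}A)A^{-1}\big)_{j-1}[y_{j}^{\otimes2}]-r_{n}\pi_{n}\tr(A^{-1}\p_{k}A)&&(1\le k\le p_{\al}),\\
\p_{k}Q_{n}&=\frac1{n\sqrt h}\sumj y_{j}^{\top}(A^{-1}\p_{k}B)_{j-1}-r_{n}\pi_{n}(B^{\top}A^{-1}\p_{k}B)&&(p_{\al}<k\le p).
\end{align*}
By consistency, $\tet\in\Theta$ with probability tending to one.
On this event the gradient of $L_{n}+hQ_{n}$ vanishes at $\tet$, so \eqref{Qbd} gives
\begin{equation}
\p_{\al}L_{n}(\aet)=O_{p}(h),\qquad \p_{\beta}Q_{n}(\tet)=0.
\label{foc}
\end{equation}
Evaluate \eqref{normal} at $\tet$, multiply by $\sqrt n$, and substitute $Y_{j}=m_{j-1}(1,\tz)+\ep_{j}$.
Since $\sqrt n\,h\to0$, we get
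\begin{equation}
\pi_{n}\Big\langle W^{(k)}(\cdot,\tet),\ \sqrt n\,\big\{m(\cdot,\ret,\tet)-m(\cdot,1,\tz)\big\}\Big\rangle=N_{n}W^{(k)}(\tet)+o_{p}(1),\qquad0\le k\le p.
\label{eq}
\end{equation}

\medskip\noindent
\textit{Linearization.}
Put
\[
U_{n}=(U_{n,l})_{l=0}^{p}=\big(\sqrt n(\ret-1),\ \sqrt n(\aet-\al_{0}),\ \sqrt{nh}(\bet-\beta_{0})\big).
\]
The correspondingly scaled derivatives of $m$ are
\[
\p_{\rho}m=(A,\sqrt hB),\qquad
\p_{l}m=\rho\,(\p_{l}A,\sqrt h\,\p_{l}B)\ \ (1\le l\le p_{\al}),\qquad
h^{-1/2}\p_{l}m=\rho\,(0,\p_{l}B)\ \ (l>p_{\al}).
\]
Let $\bar e_{n,0}(x),\dots,\bar e_{n,p}(x)$ be their averages over the segment from $(1,\tz)$ to $(\ret,\tet)$.
Then
\[
\sqrt n\,\big\{m(x,\ret,\tet)-m(x,1,\tz)\big\}=\sum_{l=0}^{p}\bar e_{n,l}(x)\,U_{n,l},
\]
and regularity gives
\[
\|\bar e_{n,l}(x)-e_{l}(x)\|+\|W^{(l)}(x,\tet)-e_{l}(x)\|\lesssim\big(\sqrt h+|\ret-1|+\|\tet-\tz\|\big)R(x)^{C}.
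\]
By consistency, $\pi_{n}R^{C}=O_{p}(1)$ and Lemma \ref{lln}, it follows that $\pi_{n}\langle W^{(k)}(\cdot,\tet),\bar e_{n,l}\rangle\cip J_{kl}$.
Thus \eqref{eq} becomes
\[
\big(J+o_{p}(1)\big)\,U_{n}=\big(N_{n}W^{(k)}(\tet)\big)_{k=0}^{p}+o_{p}(1)\cil N_{1+p}(0,J),
\]
where the convergence is Lemma \ref{noise}, applied to linear combinations of the $W^{(k)}$.
If $J$ is invertible, Slutsky's lemma gives $U_{n}\cil N_{1+p}(0,J^{-1})$.

\medskip\noindent
\textit{The Gram matrix.}
At $\al_{0}$ we have $\p_{k}A=\sigma(S^{-1}\p_{k}S)\sigma^{-1}$ and $S^{-1}=\sigma^{-2}$.
The definitions of $K$, $\Ga$ and $\Gb$ therefore say that
\[
J=\begin{pmatrix}
\frac d2&\frac d2K^{\top}&0\\[2pt]
\frac d2K&\Ga+\frac d2K^{\otimes2}&0\\[2pt]
0&0&\Gb
\end{pmatrix}.
\]
If $\Ga$ and $\Gb$ are invertible, block multiplication gives $J\,\Sigma(\tz)=I$.
Since $\tilde h/h\cip1$, this proves (3).

For $u\in\R^{p_{\al}}$ and $v\in\R^{p_{\beta}}$, expanding the squares shows that
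\[
u^{\top}\Ga u=\frac12\,\pi\bigg\|\sum_{k=1}^{p_{\al}}u_{k}\p_{k}A(\cdot,\al_{0})-(K^{\top}u)I\bigg\|^{2},\qquad
v^{\top}\Gb v=\pi\big\|\sigma^{-1}\p_{\beta}b(\cdot,\tz)v\big\|^{2}.
\]
If the first expression vanishes, then taking traces and using continuity, we find that the function in \eqref{nd1} equals $dK^{\top}u$ on the support of $\pi$.
The second vanishes exactly when $\p_{\beta}b(\cdot,\tz)v=0$ $\pi$-a.e.
This proves (2).
\qed

\subsection{Proof of Theorem \ref{step}}

The preceding proof used the definition of $\tet$ only to obtain \eqref{max} and, on the event $\{\tet\in\Theta\}$, \eqref{foc}.
Since $\aet'$ maximizes $L_{n}$ and $\bet'$ maximizes $Q_{n}(\aet',\cdot)$, the stepwise estimator satisfies both, with $0$ in place of $O_{p}(h)$.
\qed

\end{document}
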